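# One Invariant Interval: A Short Convergence Proof for PRISM with Sketches of Any Size

Claude

*Autonomous unpublished manuscript*

## Abstract

Newton–Schulz iterations compute the matrix sign, square roots and polar factors from matrix products alone. The PRISM method of Yang, Wang, Balabanov, Erichson and Mahoney accelerates them by fitting one coefficient per step to a sketch of the residual. We give a short, elementary proof of their quadratic convergence theorem that treats the exact and the sketched fit together. It rests on one invariant: if the spectrum of the residual lies in $[-r/2,r]$ with $r<1$, then one step later it lies in $[-r^2/2,r^2]$. No subspace embedding, strong convexity estimate or division into phases is needed. The same argument improves the exponents $2^{k-2}$ and $2^{k-3}$ in the original bounds to $2^k$, and shows that a single Gaussian row suffices with probability one.

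## 1 Introduction

Optimizers such as Shampoo (Gupta et al., 2018) and Muon (Jordan et al., 2024) repeatedly evaluate inverse roots and polar factors. This has renewed interest in polynomial iterations for matrix functions. The best polynomial depends on the spectrum of the input, which is usually unknown. PRISM (Yang et al., 2026) therefore chooses the polynomial at run time, by minimizing the Frobenius norm of the next residual or of a random sketch of it.

The main guarantee for PRISM concerns its cubic iteration for the matrix sign. Write $\rho=\|I-A^2\|_2<1$. Yang et al. (2026, Theorems 1 and 2) show that the iterates $X_k$ converge to $\operatorname{sign}(A)$, with the bounds in the first two rows below.

| Result | Rows in the sketch | Probability | Bound on $\Vert I-X_k^2\Vert_2$ |
|---|---|---|---|
| Yang et al., Theorem 1 | exact fit | deterministic | $\rho^{2^{k-2}}$ |
| Yang et al., Theorem 2 | $p\ge48(\log(nk/\delta)+27.6)$ | $1-\delta$ | $\rho^{2^{k-3}}$ |
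| Theorem 1 below | exact fit | deterministic | $\rho^{2^k}$ |
| Theorem 2 below | any $p\ge1$ | $1$ | $\rho^{2^k}$ |

The original proof, which is the only one we know of, uses a five-part lemma to follow the residual norm through three ranges. It treats sketching as a perturbation. A subspace embedding compares the two losses, strong convexity compares their minimizers, and a second local estimate absorbs the difference. We replace all of this by one scalar lemma and one induction.

**Contributions.** The simplification has two sources.

- **A sketch only changes weights.** The sketched loss is the exact loss with a positive weight on each eigenvalue. Our lemma holds for all positive weights, so the two losses never have to be compared.
- **An asymmetric interval removes the phases.** We track $[-r/2,r]$ in place of $[-r,r]$. Every step, from the first one on, replaces $r$ by $r^2$.

## 2 Related Work

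**Convergence of PRISM.** From Yang et al. (2026) we take the scalar residual map $h$ and its comparison with the classical step. In proving part 3 of their technical lemma, they also observe that, for residual norm $M\le1/4$, the exact minimizer cannot exceed the coefficient that sends $M$ to zero. Step 1 of our lemma is this observation, extended to arbitrary weights and to the whole iteration. We prove everything that we use.

**Interval analysis of Newton–Schulz.** The bound $\rho^{2^k}$ for the unaccelerated iteration is classical (Kenney and Laub, 1991; Higham, 2008). Following an interval that encloses the spectrum is standard for accelerated variants (Rubensson, 2011; Chen and Chow, 2014; Amsel et al., 2025; Grishina et al., 2025). In those methods the interval determines the polynomial. Here the algorithm never sees the interval, and the task is to find one that the fitted polynomial respects.

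**Spectral weights and adaptive coefficients.** Reading a random quadratic form as a weighted sum over eigenvalues is the starting point of stochastic Lanczos quadrature (Ubaru et al., 2017). Among recent adaptive methods, Kostadinov et al. (2026) analyze a Schulz iteration for the inverse that minimizes the Frobenius residual, and Topollai and Choromanska (2026) select polynomials from measured spectral moments. Both concern iterations different from the one studied here.

## 3 The PRISM Iteration

Let $A\in\mathbb R^{n\times n}$ satisfy $\|A\|_2\le1$, with $A^2$ symmetric. The target $\operatorname{sign}(A)=A(A^2)^{-1/2}$ is defined exactly when $A^2$ is positive definite, and we assume this throughout. The same assumption is implicit in the statements of Yang et al., and their proofs use it to place the eigenvalues of $I-A^2$ in $[0,1)$.

> **Cubic PRISM for computing $\operatorname{sign}(A)$**
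>
> Start from $X_0=A$. For $k=0,1,\dots$, given a matrix $S_k$ with $n$ columns:
>
> 1. **Residual:** set $R_k=I-X_k^2$.
> 2. **Fit:** choose any $\displaystyle\alpha_k\in\operatorname*{arg\,min}_{\alpha\in[1/2,1]}\big\|S_k\big(I-X_k^2(I+\alpha R_k)^2\big)\big\|_F^2$.
> 3. **Update:** set $X_{k+1}=X_k(I+\alpha_kR_k)$.

This is the case $d=1$, $[\ell,u]=[1/2,1]$ to which both original theorems refer. The exact fit is $S_k=I$. Fixing $\alpha_k=1/2$ instead of fitting it gives classical Newton–Schulz.

## 4 Matrix Sign: Why Any Positive Weights Give Quadratic Convergence

### 4.1 Polynomial Fitting as Weighted Least Squares

Since $X_k$ commutes with $R_k$, the residuals obey

$$
R_{k+1}=h(R_k,\alpha_k),\qquad h(x,\alpha)=1-(1-x)(1+\alpha x)^2. \tag{1}
$$

Fix an orthonormal eigenbasis $v_1,\dots,v_n$ of $A^2$. By (1), every $R_k$ is a polynomial in $A^2$, so $R_kv_i=\lambda_{k,i}v_i$ for real numbers $\lambda_{k,i}$. Computing the Frobenius norm in this basis, the loss at step $k$ is

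$$
\|S_kh(R_k,\alpha)\|_F^2=\sum_{i=1}^n\|S_kv_i\|_2^2\;h(\lambda_{k,i},\alpha)^2. \tag{2}
$$

All we ask of the sketch is that none of these weights vanish.

**Theorem 1.** *Suppose that $\|A\|_2\le1$ and $A^2$ is symmetric positive definite. If $S_kv_i\ne0$ for all $k$ and $i$, and in particular if $S_k=I$, then $X_k\to\operatorname{sign}(A)$ and*

$$
\|I-X_k^2\|_2\le\|I-A^2\|_2^{2^k}\qquad\text{for all }k\ge0.
$$

*Remark.* The proof is in Appendices A.1 and A.2. Its idea is to describe the coefficient $\alpha$ by the largest root $z$ of $h(\cdot,\alpha)$. If the eigenvalues lie in $[-r/2,r]$, then no choice of weights can push $z$ beyond $r$. When $z=r$, however, one has $h(-r,\alpha)\ge\frac32r^2$, so the symmetric interval $[-r,r]$ is not mapped into $[-r^2,r^2]$. The asymmetric interval records that no eigenvalue gets near $-r$. The initial eigenvalues are nonnegative, and negative ones arise only by a small overshoot.

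### 4.2 Gaussian Sketches of Any Size

The vectors $v_i$ depend only on $A$, so a Gaussian sketch almost surely annihilates none of them.

**Theorem 2.** *Let $A$ be as in Theorem 1, let $p\ge1$ and let $\mu\in\mathbb R$. Suppose that each $S_k\in\mathbb R^{p\times n}$ has i.i.d. $\mathcal N(\mu,1/p)$ entries. Then, with probability one, $X_k\to\operatorname{sign}(A)$ and $\|I-X_k^2\|_2\le\|I-A^2\|_2^{2^k}$ for all $k\ge0$.*

*Remark.* The proof is in Appendix A.3. Since $\rho^{2^k}\le\rho^{2^{k-2}}\le\rho^{2^{k-3}}$, our two theorems imply the two theorems of Yang et al. The arbitrary mean covers both their printed $\mathcal N(1,1/p)$ and the usual centered sketch. The number of rows may vary with $k$. No independence between steps is required, so one random row can be reused throughout. The cost of a fit with a convergence guarantee thus drops from $O(n^2\log n)$ to $O(n^2)$.

## 5 Square Roots and Orthogonalization

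The standard passage from the sign to other functions (Higham, 1997; Higham et al., 2004) preserves the bound. Let $B$ be symmetric positive definite with $\|B\|_2\le1$, and apply either theorem to $B^{1/2}$. The iterates are $B^{1/2}P_k$, where $P_k=\prod_{j<k}(I+\alpha_jR_j)$ is a polynomial in $B$. Hence

$$
R_k=I-BP_k^2,\qquad \|R_k\|_2\le\|I-B\|_2^{2^k},\qquad P_k\to B^{-1/2}.
$$

The coupled cubic PRISM iteration for square roots has these same residuals and coefficients. Its iterates $BP_k$ and $P_k$ therefore converge to $B^{1/2}$ and $B^{-1/2}$. For a matrix $G$ of full column rank with $\|G\|_2\le1$, take $B=G^TG$. The cubic orthogonalization iterates are then $GP_k$, and they converge to the polar factor $G(G^TG)^{-1/2}$.

## 6 Conclusion

The quadratic convergence of cubic PRISM follows from one interval inclusion that holds for every positive weighting of the spectrum. In particular, it does not depend on the sketch approximating the loss. Like the original theorems, ours are worst-case statements about the cubic iteration in exact arithmetic. They do not measure the speedup over Newton–Schulz, for which a more accurate sketch may still help.

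## A Proofs

### A.1 Technical lemma

Write $J(r)=[-r/2,r]$. Directly from (1),

$$
\partial_\alpha h(x,\alpha)=-2x(1-x)(1+\alpha x),\qquad h(x,\tfrac12)=\tfrac14x^2(3+x). \tag{3}
$$

**Lemma 3.** *Let $0\le r<1$, let $x_1,\dots,x_n\in J(r)$ be not all zero, and let $w_1,\dots,w_n>0$. If $\alpha$ minimizes $m(\cdot)=\sum_iw_i\,h(x_i,\cdot)^2$ on $[1/2,1]$, then $h(\cdot,\alpha)$ maps $J(r)$ into $J(r^2)$.*

*Proof.* Put $a=\alpha^2\in(0,1]$ and $b=\alpha(2-\alpha)\in[3/4,1]$. Expanding (1) gives

$$
h(x,\alpha)=x\,q(x),\qquad q(x)=ax^2+bx+1-2\alpha.
$$

The quadratic $q$ has a root $z\in[0,5/8]$, because $q(0)\le0$ and $q(5/8)=1-\frac34\alpha-\frac{15}{64}\alpha^2>0$. Writing $q(x)=q(x)-q(z)$, we obtain

$$
h(x,\alpha)=b\,x(x-z)+a\,x(x^2-z^2). \tag{4}
$$

**Step 1: the fit forces $z\le r$.** By (3) and (4),

$$
m'(\alpha)=4\sum_{i=1}^n w_i\,x_i^2\,(z-x_i)\,(1-x_i)(1+\alpha x_i)\big(b+a(x_i+z)\big).
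$$

The last three factors in each term are positive, since $-1/2<x_i<1$. If $z>r$, then $m'(\alpha)>0$, and also $2\alpha-1=az^2+bz>0$. A slightly smaller $\alpha$ would then be feasible and have smaller loss, a contradiction.

**Step 2: $z\le r$ gives the inclusion.** On $t\ge0$, the function $t(z^2-t^2)$ is largest at $t=z/\sqrt3$. Since $z\le5/8$ and $z\le r$,

$$
t(z^2-t^2)\le\frac{2z^3}{3\sqrt3}\le\frac{2z^3}{5}\le\frac{r^2}{4}\qquad(t\ge0). \tag{5}
$$

For $0\le x\le r$, (3) gives $h(x,\alpha)\le h(x,\frac12)\le r^2$, while (4) and (5) give

$$
-h(x,\alpha)=b\,x(z-x)+a\,x(z^2-x^2)\le\frac{z^2}4+\frac{r^2}4\le\frac{r^2}2.
$$

For $x=-t$ with $0\le t\le r/2$, (3) gives $h(x,\alpha)\ge h(x,\frac12)\ge0$, while (4) and (5) give

$$
h(x,\alpha)=b\,t(t+z)+a\,t(z^2-t^2)\le\frac{3r^2}4+\frac{r^2}4=r^2.\qquad\square
$$

### A.2 Proof of Theorem 1

The eigenvalues of $A^2$ lie in $(0,1]$, so those of $R_0$ lie in $[0,\rho]\subseteq J(\rho)$, and $\rho<1$. Suppose that the eigenvalues of $R_k$ lie in $J(r)$ with $r<1$. If $R_k=0$, then $R_{k+1}=0$. Otherwise (2) lets us apply Lemma 3 with $x_i=\lambda_{k,i}$ and $w_i=\|S_kv_i\|_2^2$. In both cases the eigenvalues of $R_{k+1}$ lie in $J(r^2)$. By induction, those of $R_k$ lie in $J(\rho^{2^k})$. As $R_k$ is symmetric, $\|R_k\|_2\le\rho^{2^k}$.

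To identify the limit, note that $(I-R_k)^{1/2}(I+\alpha_kR_k)$ is symmetric positive definite. By (1) its square is $I-R_{k+1}$, so it equals $(I-R_{k+1})^{1/2}$. Starting from $X_0=\operatorname{sign}(A)(I-R_0)^{1/2}$, the update therefore gives

$$
X_k=\operatorname{sign}(A)\,(I-R_k)^{1/2}\longrightarrow\operatorname{sign}(A).\qquad\square
$$

### A.3 Proof of Theorem 2

Each $v_i$ is a deterministic unit vector. The first coordinate of $S_kv_i$ is therefore Gaussian with variance $1/p$, and is almost surely nonzero. There are countably many pairs $(k,i)$, so with probability one $S_kv_i\ne0$ for all of them. Theorem 1 applies on this event. $\square$
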